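# Leave-One-Out Optimality Revisited: A Short Proof by Conditioning on the Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Many discrete diffusion models define their reverse transitions by inserting a network prediction into the bridge of the forward process. Gourevitch et al. proved that the resulting objective is minimized by the *leave-one-out* posterior, that this posterior yields the exact one-token reverse transitions, and that it is the only minimizer for Uniform Diffusion Models (UDM). We give a shorter proof of all three claims. Conditioning on the other noisy tokens changes the initial law of a token and leaves its transition kernels alone. The exact reverse transition is then a single application of Bayes' rule, and uniqueness follows by cancelling a positive factor. The proof uses no denoising posterior, no conversion formula and no closed form of the bridge. It also shows where uniqueness fails for other reference distributions, and that the assumption on the bridge is necessary.

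## 1 Introduction

Discrete diffusion models generate sequences by reversing a process that corrupts each token independently [1, 2, 3, 4]. If the clean sequence were known, a reverse step could be drawn from an explicit distribution, the *bridge*. The plug-in parameterization replaces the unknown clean token in the bridge by a probability vector computed by a network.

Gourevitch et al. [5, Proposition 1] determined what this vector should be. At position $\ell$, the optimum is the law of the clean token given the noisy tokens at all *other* positions. Their proof writes the reverse transition as an average of bridges under the ordinary denoising posterior. It then converts that posterior to the leave-one-out posterior and cancels a likelihood term. The same calculation underlies the analytical sampler of Sun et al. [6] and the later derivations that we know of [7, 8, 9]. Uniqueness is obtained in [5] by a second computation, which inverts the explicit UDM bridge coordinate by coordinate.

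**Contributions.** We prove the whole of [5, Proposition 1] from one product formula, equation (6) below. The simplification comes from the order of conditioning. The earlier argument conditions on the entire noisy sequence and must then undo the effect of token $\ell$. We condition on the other tokens first, so there is nothing to undo. The reverse transition then appears as a product of two factors, only one of which involves the prediction, and this gives uniqueness as well. The proof is self-contained, and it treats zero transition probabilities and the final step $s=0$ without separate cases.

**Notation.** Sequences belong to $\mathsf V^L$, with $\mathsf V=\{1,\dots,K\}$. We view tokens as the vertices of the simplex $\Delta_K$ and write $\nu(z)$ for the mass that $\nu\in\Delta_K$ gives to $z$. A sequence $\mathbf x$ consists of its $\ell$-th token $\mathbf x^\ell$ and the remaining tokens $\mathbf x^{-\ell}$, which we call the *context*.

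## 2 Preliminaries on discrete diffusion

The setting is that of [5]. Fix a data distribution $p_0$ on $\mathsf V^L$, reference distributions $\pi^1,\dots,\pi^L\in\Delta_K$, and a schedule $(\alpha_t)_{t\in[0,1]}$ that decreases strictly from $\alpha_0=1$ to $\alpha_1\ge0$. The forward Markov process $(X_t)$ starts from $p_0$ and has marginals $p_t$. Given $X_0$, its tokens evolve independently, with kernels

$$
q^\ell_{t|s}(\cdot\mid\nu)=\alpha_{t|s}\,\nu+(1-\alpha_{t|s})\,\pi^\ell,
\qquad \alpha_{t|s}=\alpha_t/\alpha_s. \tag{1}
$$

Here $\nu$ may be a token or any point of $\Delta_K$, and $q^\ell_{0|0}(\cdot\mid\nu)=\nu$. UDM is the case where $\pi^\ell$ is uniform. In Masked Diffusion Models (MDM), $\pi^\ell$ is the point mass at a mask token $\mathsf m$ that never occurs in the data.

**The plug-in parameterization.** For $s<t$, the bridge $q^\ell_{s|0,t}(\cdot\mid a,y)$ is the law of $X^\ell_s$ given $X_0^\ell=a$ and $X^\ell_t=y$. To accept a prediction, it must be extended from tokens $a$ to vectors $\nu\in\Delta_K$. The assumption of [5] is the following.

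**(A1)** Whenever $q^\ell_{t|0}(y\mid\nu)>0$,

$$
q^\ell_{s|0,t}(z\mid\nu,y)=\frac{q^\ell_{s|0}(z\mid\nu)\,q^\ell_{t|s}(y\mid z)}{q^\ell_{t|0}(y\mid\nu)}. \tag{2}
$$

For UDM, (2) is the definition of the usual extension. A *predictor* is any function $\hat{\mathbf x}_0(\mathbf x,t)$ with values in $\Delta_K^L$. From state $\mathbf x$ at time $t$, the plug-in model draws the tokens at time $s$ independently from

$$
\hat p^{\,\ell}_{s|t}(\cdot\mid\mathbf x)=q^\ell_{s|0,t}\big(\cdot\mid\hat{\mathbf x}_0(\mathbf x,t)^\ell,\mathbf x^\ell\big).
$$

**The objective.** Fix a grid $0=t_0<\dots<t_n=1$ and put $s_i=t_{i-1}$. The expected negative evidence lower bound (NELBO) depends on the predictor only through the cross-entropy

$$
-\sum_{i,\ell}\mathbb E\big[\log\hat p^{\,\ell}_{s_i|t_i}(X^\ell_{s_i}\mid X_{t_i})\big].
$$

Let $p^\ell_{s|t}(\cdot\mid\mathbf x)$ be the law of $X_s^\ell$ given $X_t=\mathbf x$. Subtracting the constant entropies $H(X^\ell_{s_i}\mid X_{t_i})$ gives the objective in the form used in [5]:

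$$
\mathcal L(\hat{\mathbf x}_0)=\sum_{i=1}^n\sum_{\ell=1}^L
\mathbb E\Big[\mathrm{KL}\big(p^\ell_{s_i|t_i}(\cdot\mid X_{t_i})\,\big\|\,\hat p^{\,\ell}_{s_i|t_i}(\cdot\mid X_{t_i})\big)\Big]. \tag{3}
$$

## 3 Identifying the optimum of the plug-in parameterization

### 3.1 Leave-one-out optimality

For $p_t(\mathbf x)>0$, the leave-one-out posterior is

$$
\hat{\mathbf x}_0^{\mathrm{loo}}(\mathbf x,t)^\ell=\mathbb E\big[X_0^\ell\mid X_t^{-\ell}=\mathbf x^{-\ell}\big]\in\Delta_K. \tag{4}
$$

Its values at other states do not affect (3).

> **Proposition 1** (Gourevitch et al. [5]). Assume (A1).
>
> (i) For all $0\le s<t\le1$, all $\ell$ and all $\mathbf x$ with $p_t(\mathbf x)>0$,
> $$p^\ell_{s|t}(\cdot\mid\mathbf x)=q^\ell_{s|0,t}\big(\cdot\mid\hat{\mathbf x}_0^{\mathrm{loo}}(\mathbf x,t)^\ell,\mathbf x^\ell\big). \tag{5}$$
>
> (ii) The predictor $\hat{\mathbf x}_0^{\mathrm{loo}}$ minimizes (3).
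>
> (iii) For UDM the minimizer is unique: every minimizer equals $\hat{\mathbf x}_0^{\mathrm{loo}}$ at all states and all times $t_1,\dots,t_n$.

The complete proof is in Appendix A.1. It rests on the fact that

$$
X_t^{-\ell}\;\longrightarrow\;X_0^\ell\;\longrightarrow\;X_s^\ell\;\longrightarrow\;X_t^\ell
$$

is a Markov chain. Formula (2) is the exact reverse transition of a single token started from the law $\nu$. Once the context is fixed, token $\ell$ is such a single token, and its starting law is (4).

### 3.2 Other reference distributions and bridge extensions

The uniqueness argument only needs the noise to be able to produce the observed token. This condition is sharp.

> **Proposition 2.** Assume (A1). Let $s<t$, $p_t(\mathbf x)>0$ and $y=\mathbf x^\ell$, and let $\nu\in\Delta_K$ satisfy $q^\ell_{t|0}(y\mid\nu)>0$. Then $q^\ell_{s|0,t}(\cdot\mid\nu,y)=p^\ell_{s|t}(\cdot\mid\mathbf x)$ if and only if $\nu=\hat{\mathbf x}_0^{\mathrm{loo}}(\mathbf x,t)^\ell$ or $\pi^\ell(y)=0$.

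Uniqueness therefore holds for all reference distributions of full support. For MDM, the objective determines the prediction at masked positions and does not determine it at visible ones.

The single-token reading of (2) also shows that (A1) cannot be weakened.

> **Proposition 3.** An extension of the bridge satisfies (5) for every data distribution $p_0$ if and only if it satisfies (A1).

Both statements are proved in Appendix A.2.

## 4 Related Works

**The reverse transition.** Up to normalization, identity (5) appears in Sun et al. [6, Section 4.3]. They average the bridge over the denoising posterior, expand both factors by Bayes' rule, and cancel the likelihood of the observed token. They use the result for sampling and do not address parts (ii) and (iii) there. The cancelled likelihood can vanish. Accordingly, the full proof in [5, Appendix A.1] treats that case separately, and it calls on a further proposition about the conditionals of $p_t$ to show that the normalizer is positive. The derivations in [7, Section 4], [8, Appendix B.3] and [9, Section 3.1] also pass through the denoising posterior. In our proof, the two expansions that cancel are never introduced, and the normalizer is positive because it is at least $p_t(\mathbf x)$.

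**Uniqueness.** The proof in [5] expands the UDM bridge and sums its entries away from the observed token $y$. It shows that the resulting rational function of $\nu(y)$ is strictly monotone, and then solves for the other entries of $\nu$. It is written for $s>0$. We replace these steps by one cancellation in (2), which is valid for $s=0$ too. Casado Noguerales et al. [7] treat the continuous-time objective for general token-wise noise, where they state uniqueness up to identifiability of the map from predictions to rates. The facts behind our cancellation are known: the conversion formulas of [5, 7] divide by a positive likelihood, those of [7] invert a full-rank forward kernel, and [9, Section 3.2] uses invertibility of the uniform bridge.

**Single-token chains.** Treating the context as a prior and the local observation as a likelihood is the standard step of belief propagation [12]. Dmitriev et al. [10, Appendix C.2] use an auxiliary one-token forward process to identify their sampler with a continuous-time chain. Similarly, [11, Appendix C.3] shows that freezing the leave-one-out prediction in the reverse rates gives the plug-in transition. These two arguments concern approximate dynamics. We apply the one-token view to the true forward process, conditioned on the context.

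## 5 Conclusion

Given its noisy context, a token follows the original forward dynamics from the leave-one-out posterior. This fact gives the exact reverse transition, the minimizer of the plug-in objective and, after one cancellation, its uniqueness for UDM.

**Limitations.** Proposition 1 is due to [5], and the tools used here are standard. Our contribution is the shorter route, together with the two complements in Section 3.2. As in [5], the minimization is over all predictors, so the result does not describe what a network of limited capacity learns.

## References

[1] J. Austin, D. D. Johnson, J. Ho, D. Tarlow and R. van den Berg. Structured denoising diffusion models in discrete state-spaces. *NeurIPS*, 2021.

[2] E. Hoogeboom, D. Nielsen, P. Jaini, P. Forré and M. Welling. Argmax flows and multinomial diffusion: Learning categorical distributions. *NeurIPS*, 2021.

[3] S. S. Sahoo et al. Simple and effective masked diffusion language models. *NeurIPS*, 2024.

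[4] Y. Schiff et al. Simple guidance mechanisms for discrete diffusion models. *ICLR*, 2025.

[5] S. Gourevitch, Y. Janati, D. Shariatian, U. Simsekli, E. Moulines, E. P. Xing and A. Durmus. Uniform diffusion models revisited: Leave-one-out denoiser and absorbing state reformulation. arXiv:2605.22765, 2026.

[6] H. Sun, L. Yu, B. Dai, D. Schuurmans and H. Dai. Score-based continuous-time discrete diffusion models. *ICLR*, 2023. arXiv:2211.16750.

[7] R. Casado Noguerales, B. Schölkopf, T. Hofmann and A. Raoufi. What does a discrete diffusion model learn? One reverse process in three coordinates. arXiv:2607.05381, 2026.

[8] R. Casado Noguerales, D. von Rütte, B. Schölkopf, T. Hofmann and A. Raoufi. Binary discrete diffusion: Candidate-set diffusion for logic and planning tasks. arXiv:2610.28543, 2026.

[9] S. Hayakawa. From truncation to commitment: Persistent context in uniform discrete diffusion. arXiv:2609.01043, 2026.

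[10] D. Dmitriev, Z. Huang and Y. Wei. Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554, 2026.

[11] S. Gourevitch, Y. Janati, E. Moulines, E. P. Xing, A. Durmus and G. Zanella. An ODE-based sampler for discrete diffusion models. arXiv:2610.40618, 2026.

[12] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

## Appendix Outline

Appendix A.1 proves Proposition 1 directly from the definitions. Appendix A.2 proves the two complements.

## A Conditioning on the context

### A.1 Proof of Proposition 1

Fix $0\le s<t\le1$, a position $\ell$ and a state $\mathbf x$ with $p_t(\mathbf x)>0$. Drop the superscript $\ell$ from the kernels, and put

$$
y=\mathbf x^\ell,\qquad C=\{X_t^{-\ell}=\mathbf x^{-\ell}\},\qquad \nu_\star=\mathbb E[X_0^\ell\mid C].
$$

**(i)** Given $X_0$, token $\ell$ evolves independently of $C$. By the tower property, and because (1) is affine in $\nu$,

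$$
\mathbb P(X_s^\ell=z,\,X_t^\ell=y\mid C)
=\mathbb E\big[q_{s|0}(z\mid X_0^\ell)\,\big|\,C\big]\,q_{t|s}(y\mid z)
=q_{s|0}(z\mid\nu_\star)\,q_{t|s}(y\mid z). \tag{6}
$$

Summing over $z$ gives $\mathbb P(X_t^\ell=y\mid C)=q_{t|0}(y\mid\nu_\star)$, which is at least $p_t(\mathbf x)>0$. Divide (6) by this sum. The left side becomes $p^\ell_{s|t}(z\mid\mathbf x)$, and the right side becomes (2) with $\nu=\nu_\star$.

**(ii)** The divergences in (3) are nonnegative, and by (i) they all vanish at $\hat{\mathbf x}_0^{\mathrm{loo}}$.

**(iii)** For UDM, every transition between distinct times has positive probability, so every state has positive weight in (3). Any minimizer must therefore make every divergence vanish. Take $(s,t)=(s_i,t_i)$ and let $\nu$ be its prediction at $(\mathbf x,t,\ell)$. By (2) and (6), as functions of $z$,

$$
q_{s|0}(z\mid\nu)\,q_{t|s}(y\mid z)\;\propto\;q_{s|0}(z\mid\nu_\star)\,q_{t|s}(y\mid z). \tag{7}
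$$

Cancel $q_{t|s}(y\mid z)>0$. Proportional probability vectors are equal, so $q_{s|0}(\cdot\mid\nu)=q_{s|0}(\cdot\mid\nu_\star)$. By (1) this says $\alpha_s\nu=\alpha_s\nu_\star$. Since $\alpha_s>\alpha_t\ge0$, we get $\nu=\nu_\star$. $\qquad\blacksquare$

**Remark 1** (Schedule). Parts (i) and (ii) do not use strict monotonicity of the schedule. Part (iii) uses it, as does the proof in [5], and fails without it: if $\alpha_s=\alpha_t$, then (2) is the point mass at $y$ regardless of $\nu$.

**Remark 2** (Masked diffusion). The proof invokes (A1) only at $\nu_\star$ and at the competing prediction $\nu$. It therefore applies unchanged under the usual MDM convention, in which predictions and (A1) are restricted to vectors with $\nu(\mathsf m)=0$. Indeed $\nu_\star(\mathsf m)=0$, because the data contain no mask.

### A.2 Proofs of Propositions 2 and 3

We keep the notation of Appendix A.1.

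*Proof of Proposition 2.* Suppose $\pi^\ell(y)>0$. Then $q_{t|s}(y\mid z)\ge(1-\alpha_{t|s})\pi^\ell(y)>0$ for all $z$. Equality of the two transitions gives (7), and the same cancellation yields $\nu=\nu_\star$. The converse is (5).

Suppose instead $\pi^\ell(y)=0$. Then $q_{t|s}(y\mid z)=0$ for $z\ne y$. By (2) and (6), both transitions are the point mass at $y$. $\qquad\blacksquare$

*Proof of Proposition 3.* Proposition 1(i) shows that (A1) is sufficient. For necessity, let $q_{t|0}(y\mid\nu)>0$ and take $p_0=\nu^{\otimes L}$. The tokens are then independent, so some $\mathbf x$ with $\mathbf x^\ell=y$ has $p_t(\mathbf x)>0$, and $\nu_\star=\nu$ there. Equation (6) does not use (A1), and it shows that $p^\ell_{s|t}(z\mid\mathbf x)$ is the right side of (2). By (5), it is also the left side. $\qquad\blacksquare$
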